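# Learning Privately when Labeled and Unlabeled Examples Are Kept Apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beimel, Nissim, and Stemmer (SODA 2015) showed that the cost of privacy in PAC learning can be paid in unlabeled examples. If a class of VC dimension $v$ is privately learnable from $N$ labeled examples, then it is privately learnable from $O(N)$ examples of which only $O(v)$ are labeled. Their transformation needs one trusted curator who sees both kinds of examples.

We show that this curator cannot be removed. Suppose that the labeled and the unlabeled examples are held by two curators who communicate through a differentially private protocol. For every $\ell\le 2^{v/2}$ we construct a finite class of VC dimension $\Theta(v)$, with $N=O(\ell v^2)$, for which every such protocol needs either $\Omega(\sqrt\ell)$ labeled examples or $\Omega(2^{v/2})$ examples in all. The bound holds for approximate privacy, for improper learners, and for any number of rounds.

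The exponential dependence on $v$ is the right one, since $O(v)$ labels and $2^{O(v)}N$ examples always suffice for two curators. For pure privacy, we also show that an exponential gap arises already for decision stumps when the unlabeled data is summarized before the labels are used.

## 1 Introduction

Learning under differential privacy [DMNS06, KLNRS08] can take many more examples than ordinary PAC learning, whose cost is proportional to the VC dimension. With *pure* privacy the cost is given by the representation dimension [BNS13a], which can be far larger [FX14]. With *approximate* privacy it is at most nearly linear in the Littlestone dimension [MY26], and it can be this large even for classes of VC dimension two [ST26]. Throughout this section the accuracy, the confidence, and $\epsilon$ are constants.

Beimel, Nissim, and Stemmer [BNS15] showed that the additional examples need not be labeled. Let $C$ be a class over $X$ with VC dimension $v$ and private sample complexity $N$. They gave two private learners for $C$ that use $O(v)$ labels.

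- *GenericLearner* privately sanitizes the unlabeled data, and then uses the labeled data to choose among the few hypotheses that the sanitized data distinguishes. It takes $O(v\log|X|)$ examples.
- *LabelBoost* fits a hypothesis to the labeled data, uses it to label the remaining data, and passes the result to a private learner. It takes $O(N)$ examples, so both of its sample bounds are optimal.

The two learners also differ in whom they trust. Consider a clinic with a few diagnosed records and a registry with many undiagnosed ones. They can run *GenericLearner* without revealing records to each other, because only a private summary passes between them. Private pretraining followed by private fine-tuning has the same form. They cannot run *LabelBoost* in this way, because the hypothesis that it carries from the labeled data to the unlabeled data is not private.

### 1.1 This Work

We ask whether the sample bounds of *LabelBoost* can be achieved in the trust model of *GenericLearner*. In a *two-curator learner*, one party holds the labeled examples, another holds the unlabeled examples, and their conversation must be differentially private. We place no limit on its length, on the number of rounds, or on computation. Both samples come from the same distribution, and the labels are noiseless.

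The answer is negative, and the loss is exponential. Table 1 summarizes the bounds.

| | Curators | Labeled examples | All examples |
|---|---|---|---|
| *LabelBoost* [BNS15], every class | one | $O(v)$ | $O(N)$ |
| *GenericLearner* [BNS15], every class | two | $O(v)$ | $O(v\log\lvert X\rvert)$ |
| Theorem 3.1, every class | two | $O(v)$ | $2^{O(v)}N$ |
| Corollary 5.8, some classes | two | either $\Omega(\sqrt N/v)$ | or $2^{\Omega(v)}$ |

*Table 1: Private semi-supervised learning of a class with VC dimension $v$ and private sample complexity $N$.*

For example, there are classes for which one curator needs $O(\log N)$ labels and $O(N)$ examples, while two curators need $N^{1/2-o(1)}$ labels even when given $N^{40}$ unlabeled examples.

**The idea of the lower bound.** Our distribution mixes $K=2^v$ independent learning problems, one of which determines the labels. With far fewer than $\sqrt K$ examples, the unlabeled curator can say something useful about only a small fraction of these problems, so it must be told which one matters. The labeled curator can solve the relevant problem from $O(v)$ examples. We arrange that it nevertheless cannot *name* that problem privately.

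Each problem is a random chain of $\ell$ nested sets, and an example shows at most one set from each chain. The sets come from a system with two properties. Its intersections are simple, which keeps the VC dimension low. Its chains mix rapidly when one set at a time is resampled, which makes every private function of $o(\sqrt\ell)$ examples nearly independent of the chain. Thus each curator needs the other to make progress first. An inequality from communication complexity turns this into a bound for any number of rounds.

**Pure privacy.** Call a two-curator learner *one-way* if the unlabeled curator speaks once and the labeled curator then announces the hypothesis, as in *GenericLearner*. For decision stumps on $K$ features of $d$ bits, we show that a pure-private one-way learner needs $\Omega(d)$ labels or $\Omega(Kd)$ examples. One curator needs only $O(\log K)$ labels and $O(d+\log K)$ examples. Hence the dependence of *GenericLearner* on $\log|X|$ cannot be replaced by a dependence on $\log|C|$ in any learner of its form.

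**Scope.** Our lower bounds concern information-theoretic privacy, so they do not prevent the parties from emulating one curator by secure computation. The class in the main theorem is finite but has tower-type size, and its one-curator learner uses approximate privacy. We leave open whether the separation for any number of rounds also holds with a pure-private one-curator learner, and whether $\sqrt N$ can be improved to nearly $N$.

### 1.2 Related Work

The relabeling technique of [BNS15] was developed further for agnostic learning and for composed classes [ABMS20, LWY25, KT26], always with one curator. If the unlabeled data is public, then $O(v)$ examples of each kind suffice [BNS13b, ABM19]. Our lower bound therefore needs both that the unlabeled data is private and that it is held separately.

Distributed and two-party differential privacy were studied in [BNO08, MMP+10]. McGregor et al. [MMP+10] and Chen et al. [CGKM21] separated two curators from one in the error of estimating functions of low sensitivity. Beimel et al. [BKN+20] studied a small curator working with local randomizers. We know of no earlier separation between one and two curators for semi-supervised learning.

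The closest construction to ours is that of Stemmer and Tsfadia [ST26]. They proved an $\Omega(L\log L)$ lower bound for privately learning a class of VC dimension at most two and Littlestone dimension at most $L$. They too use points as concepts, nested sets as hard samples, and a family in which some two of any three sets have the same intersection as all three. We claim no novelty for that pattern. Hardness of learning does not suffice for our purpose, since a curator who cannot output a good hypothesis might still output a short name for it. We need the mixing property of Lemma 4.3, and we give a self-contained construction that has it. A different notion of expansion characterizes one-curator sample complexity [YDL27].

The proof uses several known tools. The set system was guided by the free pseudospace of [BP00]. Its analysis uses the familiar passage from codes to Cayley expanders and an argument about angles between subspaces (see, e.g., [Kas11]). Lemma 5.5 is a version of the fingerprinting argument [Tar03, BUV14, DSS+15], and Lemma A.2 is due to Bar-Yossef et al. [BJKS04]. Section 6 combines the augmented-index view of thresholds [FX14] with the information bound of [MMP+10].

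## 2 Preliminaries

This section defines the models and states the two learning results that we use. Standard tools appear in Appendix A.

**Notation.** All domains are finite. We write $\mathrm{error}_\mu(c,h)=\Pr_{x\sim\mu}[h(x)\ne c(x)]$, and call $h$ *$\alpha$-good* for $c$ if this is at most $\alpha$. The Littlestone dimension $\mathrm{Ldim}(C)$ is the largest depth of a complete binary tree, with examples at its internal nodes, in which every branch is consistent with some concept of $C$. For discrete distributions, $\mathrm{TV}$ denotes total variation distance and
$$\mathrm H^2(P,Q)=\tfrac12\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2=1-\sum_y\sqrt{P(y)Q(y)}.$$
The Hellinger distance $\mathrm H$ is a metric, and $\mathrm H^2\le \mathrm{TV}\le\sqrt2\,\mathrm H$.

**Differential Privacy.** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal A(B)\in F]\le e^\epsilon\Pr[\mathcal A(B')\in F]+\delta$$
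for every event $F$ and all databases $B,B'$ that differ in one entry. Privacy is *pure* if $\delta=0$. We take $\epsilon=1$, so our lower bounds apply to every $\epsilon\le1$.

**One Curator.** The input consists of a labeled database $S\in(X\times\{0,1\})^m$ and an unlabeled database $D\in X^{n-m}$. Thus $n$ counts all the examples.

**Definition 2.1 ([BNS15]).** An $(\alpha,\beta,\epsilon,\delta,n,m)$-*PSSL* (private semi-supervised learner) for $C$ is an $(\epsilon,\delta)$-differentially private algorithm on $(S,D)$ with the following guarantee. For every $c\in C$ and every $\mu$, if all points are drawn independently from $\mu$ and $S$ is labeled by $c$, then the output is $\alpha$-good for $c$ with probability at least $1-\beta$.

Let $\alpha_0>0$ be a sufficiently small absolute constant. Write $N_\delta(C)$ for the least $n$ such that $C$ has an $(\alpha_0,\alpha_0,1,\delta,n,n)$-PSSL. This is the private sample complexity when every example is labeled.

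**Theorem 2.2 ([BNS15, Section 4]).** Every class $C$ with $\mathrm{VC}(C)\ge1$ has a $(\frac1{32},\frac1{32},1,\delta,n,m)$-PSSL with $n=O(N_\delta(C))$ and $m=O(\mathrm{VC}(C))$. This includes $\delta=0$.

**Theorem 2.3 ([MY26, Theorem 1]).** If $\mathrm{Ldim}(C)=L\ge1$ and $0<\delta\le\frac12$, then $N_\delta(C)=O(L\log(L/\delta))$.

Neither theorem is used in proving our lower bounds. The earlier $\widetilde O(L^6)$ bound of [GGKM21] could replace Theorem 2.3, and the separation would still be exponential.

**Two Curators.** The *labeled curator* holds $S$ and the *unlabeled curator* holds $D$. They take turns posting finite strings, and stop with probability one. Each message depends on the sender's database, the sender's private coins, and the earlier messages. The sequence of messages is the *transcript*, and its last message is a hypothesis.

**Definition 2.4.** Such a protocol is an $(\alpha,\beta,\epsilon,\delta,n,m)$-*two-curator learner* for $C$ if its hypothesis meets the accuracy guarantee of Definition 2.1 and the map from $(S,D)$ to the transcript is $(\epsilon,\delta)$-differentially private. It is *one-way* if the transcript consists of one message from the unlabeled curator followed by the hypothesis from the labeled curator.

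The definition asks only for privacy against an observer of the transcript. Privacy against the other curator implies this, so our lower bounds cover that requirement as well.

## 3 A Generic Construction for Two Curators

We first show that separating the curators costs at most a factor $2^{O(\mathrm{VC}(C))}$ in the number of unlabeled examples. The learner of Theorem 2.2 reads so few labels that the unlabeled curator can guess them.

> **Algorithm 1: *GuessLabels***
>
> **Setting:** A $(\frac1{32},\frac1{32},1,\delta,n_0,m_0)$-PSSL $\mathcal A$, and $b=8\cdot2^{m_0}$.
>
> 1. The unlabeled curator splits $D$ into $b$ blocks of size $n_0$.
> 2. In each block it gives uniformly random labels to the first $m_0$ points and runs $\mathcal A$. It posts the $b$ resulting hypotheses.
> 3. The labeled curator posts one of them, chosen by the exponential mechanism on $S$.

**Theorem 3.1.** Every class $C$ with $\mathrm{VC}(C)\geq1$ has a one-way $(\frac18,\frac18,1,\delta,n,m)$-two-curator learner with $m=O(\mathrm{VC}(C))$ and $n=2^{O(\mathrm{VC}(C))}N_\delta(C)$.

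*Proof.* Run Algorithm 1 with the learner of Theorem 2.2. An entry of $D$ enters one execution of $\mathcal A$, and an entry of $S$ enters only the exponential mechanism. Hence the transcript is $(1,\delta)$-differentially private.

In each block the guess is correct with probability $2^{-m_0}$, independently of the points. So each block yields a $\frac1{32}$-good hypothesis with probability at least $2^{-m_0-1}$, and all blocks fail with probability at most $e^{-4}<\frac1{32}$.

Take $m=O(\log b)$ with a large enough constant. By Hoeffding's inequality and Proposition A.1, each of the following fails with probability at most $\frac1{32}$:

- every posted hypothesis has empirical error on $S$ within $\frac1{32}$ of its true error;
- the chosen hypothesis has empirical error within $\frac1{32}$ of the smallest one.

With probability at least $\frac{29}{32}$, the output is therefore $\frac4{32}$-good. ∎

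## 4 A Set System Whose Chains Mix Rapidly

We now build the set system behind the lower bound. Stage $t$ of the construction has a set $W_t$ of $s_t^3$ points, a family $\mathcal F_t$ of subsets of size at most $s_t$, called *flats*, and a *random chain* of $t$ nested flats. Each stage turns the points of the previous stage into directions. The directions are chosen so that those coming from any three flats are independent, while no hyperplane contains more than a small fraction of all of them.

**Construction 4.1.** Let $s_1\ge8$ be a power of two.

1. Let $W_1$ be a set of size $s_1^3$. Its flats are the empty set and the singletons. Its random chain is a uniformly random singleton.
2. Given stage $t$, identify $W_t$ with the field $\mathbb F$ of $s_t^3$ elements, and let $W_{t+1}=\mathbb F^{3s_t}$. For $r\in W_t$ and $B\in\mathcal F_t$, let
$$u(r)=(1,r,\dots,r^{3s_t-1}),\qquad U(B)=\mathrm{span}\{u(r):r\in B\},$$
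with $U(\emptyset)=\{0\}$.
3. The flats of stage $t+1$ are the empty set and the cosets $w+U(B)$, for $w\in W_{t+1}$ and $B\in\mathcal F_t$.
4. To draw a chain of stage $t+1$, draw a chain $(B_1,\dots,B_t)$ of stage $t$ and an independent uniform $w\in W_{t+1}$, and output
$$\{w\}\subset w+U(B_1)\subset\dots\subset w+U(B_t).$$

With $s_{t+1}=|\mathbb F|^{s_t}$, again a power of two, the new flats have size at most $s_{t+1}$ and $|W_{t+1}|=s_{t+1}^3$. We write $\theta[i]$ for the flat at *level* $i$ of a chain $\theta$. The single point of $\theta[1]$ is the *root* of $\theta$. It is uniformly distributed.

**Lemma 4.2.** For every $t$:

1. $\mathcal F_t$ is closed under intersection.
2. Among any three flats, some two have the same intersection as all three.
3. A strictly nested sequence of nonempty flats has at most $t$ members.

*Proof.* All three statements are clear for $t=1$. Assume them for $t$, and consider nonempty flats $A_j=w_j+U(B_j)$, for $j=1,2,3$.

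The set $B_1\cup B_2\cup B_3$ has at most $3s_t$ points, so its vectors $u(r)$ are linearly independent by the Vandermonde determinant. Extend them to a basis. In this basis each $U(B_j)$ is a coordinate subspace. Consequently,
$$U(B_1)\cap U(B_2)=U(B_1\cap B_2),\qquad U(B_1)\subseteq U(B_2)\iff B_1\subseteq B_2. \tag{1}$$
Thus $A_1\cap A_2$ is empty or a coset of $U(B_1\cap B_2)$, which proves Item 1.

Item 2 is immediate if two of the three flats are disjoint, so suppose that they intersect pairwise. In our basis, each $A_j$ is defined by fixing the values of some coordinates. These assignments agree pairwise, so the three flats share a point $w$. For every nonempty $J\subseteq\{1,2,3\}$ we then have
$$\bigcap_{j\in J}A_j=w+U\Big(\bigcap_{j\in J}B_j\Big).$$
Item 2 for $B_1,B_2,B_3$ completes the argument.

Finally, by (1), a strictly nested sequence of nonempty flats of stage $t+1$ comes from a strictly nested sequence of flats of stage $t$. At most one of the latter is empty, which proves Item 3. ∎

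For a random chain $\theta$, let $\theta^{(i)}$ be the chain obtained by resampling level $i$ from its conditional distribution given the other levels. The next lemma says that, although the levels are nested, they obey the Efron–Stein inequality for independent variables up to a factor of two.

**Lemma 4.3.** Let $\theta$ be the random chain of stage $\ell$. For every real function $g$,
$$\mathrm{Var}\,g(\theta)\le\sum_{i=1}^{\ell}\mathbb E\big(g(\theta)-g(\theta^{(i)})\big)^2 .$$

*Proof.* Norms and inner products are those of $L^2$ for the random chain. Let $E_i$ be conditional expectation given all levels except level $i$. The $i$th term on the right equals $2\|g-E_ig\|^2$. We prove by induction that at stage $t$,
$$\gamma_t\,\mathrm{Var}\,g\le\sum_{i=1}^t\|g-E_ig\|^2,\qquad\text{where }\gamma_t=\prod_{j<t}\Big(1-\frac2{s_j}\Big). \tag{2}$$
This suffices, since $s_{j+1}\ge2s_j$ gives $\gamma_t\ge1-4/s_1\ge\frac12$. For $t=1$, inequality (2) is an equality.

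By (1), a chain of stage $t+1$ determines the pair $(w,(B_1,\dots,B_t))$ from which it was built. Assume that $\mathbb Eg=0$, and let $f=\mathbb E[g\mid w]$. For $i\ge2$, the operator $E_i$ fixes $w$ and resamples $B_{i-1}$. Applying (2) for each fixed $w$ gives
$$\gamma_t\|g-f\|^2\le\sum_{i=2}^{t+1}\|g-E_ig\|^2. \tag{3}$$

The operator $E_1$ fixes $B_1,\dots,B_t$ and averages $w$ over the line $w+\mathbb Fu(r)$, where $B_1=\{r\}$. Expand $f$ in the additive characters $\chi_y(w)=\chi(y\cdot w)$, where $y\in\mathbb F^{3s_t}$ and $\chi$ is a nontrivial additive character of $\mathbb F$. The coefficient of $\chi_0$ is zero.

Averaging over the line preserves $\chi_y$ if $y\cdot u(r)=0$, and annihilates it otherwise. For $y\ne0$, the expression $y\cdot u(r)$ is a nonzero polynomial in $r$ of degree less than $3s_t$. Moreover, $r$ is uniform among $s_t^3$ values and independent of $w$. By Parseval's identity, with $\lambda=2/s_t$,
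$$\|E_1f\|^2=\sum_{y\ne0}|\hat f(y)|^2\Pr_r[y\cdot u(r)=0]\le\lambda^2\|f\|^2 .$$

Hence $\langle f,E_1g\rangle=\langle E_1f,E_1g\rangle\le\lambda\|f\|\,\|E_1g\|$. Put $Z=\|f\|^2+\|E_1g\|^2$. Since $f$ and $E_1g$ are orthogonal projections of $g$,
$$Z=\langle g,f+E_1g\rangle\le\|g\|\,\|f+E_1g\|\le\|g\|\sqrt{(1+\lambda)Z}.$$
So $Z\le(1+\lambda)\|g\|^2$, and therefore
$$(1-\lambda)\|g\|^2\le2\|g\|^2-Z=\|g-f\|^2+\|g-E_1g\|^2 .$$
Multiplying by $\gamma_t\le1$ and using (3) gives (2) at stage $t+1$. ∎

## 5 A Lower Bound for Any Number of Rounds

In our class a concept is a point, and an example is an unordered collection of flats. The absence of order matters, since otherwise the labeled curator could name the relevant flat by its position.

**Definition 5.1.** Let $\ell\ge1$ and $K\ge4$. Run Construction 4.1 for $\ell$ stages, taking $s_1$ to be the least power of two that is at least $8K$. The domain $X$ consists of all sets of at most $K$ flats of $\mathcal F_\ell$. For $w\in W_\ell$, let $c_w(x)=1$ if and only if some flat in $x$ contains $w$. Define
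$$\mathtt{BAG}_{\ell,K}=\{c_w:w\in W_\ell\}.$$

We first bound the two dimensions that control learning with one curator.

**Claim 5.2.** $\mathrm{VC}(\mathtt{BAG}_{\ell,K})=\Theta(\log K)$.

*Proof.* Any $t$ examples involve at most $tK$ flats. Their labels under $c_w$ are determined by the subfamily $\mathcal G$ of these flats that contain $w$.

Suppose that $\mathcal G$ is nonempty. By repeated use of Lemma 4.2(2), its intersection equals $A\cap A'$ for some $A,A'\in\mathcal G$. Then $\mathcal G$ consists of exactly those flats, among the ones involved, that contain $A\cap A'$. So there are at most $1+(tK)^2$ labelings, and shattering requires $t=O(\log K)$.

Conversely, let $t=\lfloor\log_2K\rfloor$ and index $2^t$ points by $\{0,1\}^t$. Let the $i$th example consist of the singletons whose index has $i$th bit $1$. These $t$ examples are shattered. ∎

**Claim 5.3.** $\mathrm{Ldim}(\mathtt{BAG}_{\ell,K})=O(\ell\log(\ell K))$.

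*Proof.* Consider a shattered tree of depth $t$ and a branch consistent with $c_w$. Walk down the branch while maintaining a set $V\ni w$, initially $W_\ell$. At a node $x$, guess the label $1$ if some flat of $x$ contains $V$, and guess $0$ otherwise.

A guess of $1$ is always correct. After a wrong guess, choose a flat $A\in x$ that contains $w$, and replace $V$ by $V\cap A$. Record the current depth and the position of $A$ in a fixed ordering of $x$.

The updated sets form a strictly decreasing sequence of nonempty flats, so there are at most $\ell$ records by Lemma 4.2. The records determine the branch. Hence $2^t\le(tK+1)^\ell$, which gives the claim. ∎

### 5.1 The Hard Distribution

Draw independent chains $\theta_1,\dots,\theta_K$, with roots $w_1,\dots,w_K$. Given frequencies $p_1,\dots,p_K$, an example is generated as follows.

> 1. Choose a level $i\in[\ell]$ uniformly.
> 2. Choose independent bits $z_j$ with $\Pr[z_j=1]=p_j$.
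> 3. Output $x=\{\theta_j[i]:z_j=1\}$.

Chain 1 determines the target, and chain 2 determines a rival concept. Chain 3 appears only in the analysis. Each of these three chains is either *present*, with frequency $\frac12$, or absent, with frequency $0$.

The other chains are *decoys*. Their frequencies $p_4,\dots,p_K$ are drawn once, independently, from the distribution $\pi$ of $\min\{\xi^2,\frac12\}$, where $\xi$ is uniform on $[0,1]$. We call the chains together with the decoy frequencies the *environment*.

Fix a protocol whose transcript is $(1,\delta)$-differentially private. For each environment, Table 2 defines four distributions of the transcript. In each of them the $n$ entries are generated independently, and the decoys appear in both databases.

| Transcript | Present in $S$ | Label of an entry of $S$ | Present in $D$ |
|---|---|---|---|
| $T_0$ | 1, 2 | $z_1$ | 1, 2 |
| $T_1$ | 1, 2 | $z_1$ | 2 |
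| $T_2$ | 2, 3 | $z_3$ | 2 |
| $T_3$ | 1, 2, 3 | $z_3$ | 1, 2 |

*Table 2: The four experiments.*

The first row is the real learning problem, and the last row is symmetric between the target and its rival. We will show that $T_0$ is close to $T_3$. The first step says that the labeled curator cannot name a chain that the unlabeled curator does not hold.

**Claim 5.4.** If $m\le\ell/10$, then, in expectation over the environment,
$$\mathbb E\,\mathrm H^2(T_1,T_2)\le \frac{6m^2}{\ell}+6m\delta .$$

*Proof.* Fix the whole environment except $\theta_1$ and $\theta_3$. Let $Q_\theta$ be the distribution $T_1$ when $\theta_1=\theta$. Since examples are unordered, $T_2=Q_{\theta_3}$.

Suppose that $\theta$ and $\theta'$ differ only at level $i$, and put $\rho=1/\ell$. Switch the entries of $S$ from $\theta$ to $\theta'$ one at a time. Condition on whether the switched entry uses level $i$. Two consecutive transcript distributions then have the form
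$$P=(1-\rho)R+\rho R_1,\qquad P'=(1-\rho)R+\rho R_2 .$$
The experiments defining $R_1$ and $P'$ differ only in the distribution of one independent entry. By privacy, $R_1(F)\le eP'(F)+\delta$ for every event $F$. Therefore
$$P(F)\le P'(F)+\rho R_1(F)\le(1+e\rho)P'(F)+\rho\delta .$$
After $m$ steps, with $\eta=em\rho$, we obtain
$$Q_\theta(F)\le e^\eta Q_{\theta'}(F)+e^\eta m\rho\delta. \tag{4}$$
The same holds with $\theta$ and $\theta'$ exchanged.

For a transcript $\tau$, let $a_\tau$ be the larger and $b_\tau$ the smaller of $Q_\theta(\tau)$ and $Q_{\theta'}(\tau)$. The two directions of (4) give $\sum_\tau(a_\tau-e^\eta b_\tau)_+\le2e^\eta m\rho\delta$. Also,
$$\sqrt{a_\tau}-\sqrt{b_\tau}\le(e^{\eta/2}-1)\sqrt{b_\tau}+\sqrt{(a_\tau-e^\eta b_\tau)_+}\,.$$
Squaring, summing, and using $m\rho\le\frac1{10}$, we get
$$\mathrm H^2(Q_\theta,Q_{\theta'})\le(e^{\eta/2}-1)^2+2e^\eta m\rho\delta\le3(m\rho)^2+3m\rho\delta. \tag{5}$$

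Now apply Lemma 4.3 to $g_\tau(\theta)=\sqrt{Q_\theta(\tau)}$ for each $\tau$. Since $\theta_1$ and $\theta_3$ are independent,
$$\mathbb E\,\mathrm H^2(Q_{\theta_1},Q_{\theta_3})=\sum_\tau\mathrm{Var}\,g_\tau\le2\sum_{i=1}^\ell\mathbb E\,\mathrm H^2(Q_\theta,Q_{\theta^{(i)}}).$$
By (5), this is at most $6m^2/\ell+6m\delta$. ∎

The second step says that a chain unrelated to the labels can be added to the data almost unnoticed, because it hides among the decoys. We write $p^{j\to t}$ for the vector $p$ with its $j$th coordinate replaced by $t$.

**Lemma 5.5.** Let $\mathcal M$ be a $(1,\delta)$-differentially private algorithm with discrete output, whose input consists of $n$ rows from $\{0,1\}^k$. Let $P_p$ be its output distribution when all input bits are independent and those in column $j$ have mean $p_j$. Then
$$\mathop{\mathbb E}_{p\sim\pi^k}\ \frac1k\sum_{j=1}^k\mathrm{TV}\big(P_{p^{j\to1/2}},P_{p^{j\to0}}\big)\le\frac{2n}{\sqrt k}+2n\delta .$$

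*Proof.* Let $\Delta_{ij}(p)$ be the total variation distance between the output distributions obtained by setting bit $(i,j)$ to $1$ and to $0$, with the other bits drawn according to $p$. By the product rule, $\partial P_p/\partial p_j$ is the sum over $i$ of the differences of these two distributions. So
$$\mathrm{TV}\big(P_{p^{j\to1/2}},P_{p^{j\to0}}\big)\le\sum_{i=1}^n\int_0^{1/2}\Delta_{ij}(p^{j\to t})\,dt .$$
On $(0,\frac12)$ the distribution $\pi$ has density $1/(2\sqrt t)$. Hence the expectation of the right side is at most $\sum_i\mathbb E[2\sqrt{p_j}\,\Delta_{ij}(p)]$. It remains to show that for every row $i$ and every $p\in(0,\frac12]^k$,
$$\sum_{j=1}^k2\sqrt{p_j}\,\Delta_{ij}(p)\le2\sqrt k+2k\delta. \tag{6}$$

Let $R_z$ be the output distribution when row $i$ equals $z$. Privacy gives $R_z(F)\le eP_p(F)+\delta$ for every event $F$. Thus the truncation $R'_z(y)=\min\{R_z(y),eP_p(y)\}$ removes mass at most $\delta$. Define
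$$d_j(y)=\mathbb E[R'_z(y)\mid z_j=1]-\mathbb E[R'_z(y)\mid z_j=0].$$
Then
$$2\Delta_{ij}(p)\le2\delta+\sum_y|d_j(y)|. \tag{7}$$

The functions $(z_j-p_j)/\sqrt{p_j(1-p_j)}$ are orthonormal and have mean zero. The corresponding coefficients of $z\mapsto R'_z(y)$ are $\sqrt{p_j(1-p_j)}\,d_j(y)$. Since $0\le R'_z(y)\le eP_p(y)$, Bessel's inequality gives
$$\sum_jp_j(1-p_j)\,d_j(y)^2\le\mathrm{Var}_zR'_z(y)\le\frac{e^2}{4}P_p(y)^2 .$$
By Cauchy–Schwarz and $1-p_j\ge\frac12$,
$$\sum_j\sqrt{p_j}\,|d_j(y)|\le\frac e{\sqrt2}\sqrt k\,P_p(y)\le2\sqrt k\,P_p(y).$$
Summing over $y$ and using (7) proves (6). ∎

**Claim 5.6.** In expectation over the environment,
$$\mathbb E\,\mathrm{TV}(T_2,T_3)\le \frac{2n}{\sqrt{K-2}}+2n\delta .$$

*Proof.* Fix the chains, and let $I=\{1,4,5,\dots,K\}$. Consider the algorithm whose input gives the bits $(z_j)_{j\in I}$ for each of the $n$ entries. It draws the levels and the bits $z_2,z_3$ as in experiment $T_2$, builds $S$ and $D$, and outputs the transcript of the protocol. A row affects only one entry, so this algorithm is $(1,\delta)$-differentially private.

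Apply Lemma 5.5 with $k=K-2$, and average over the chains. The chains indexed by $I$ are independent and identically distributed, and examples are unordered. Hence all $k$ terms of the sum have the same expectation. The term for $j=1$ is $\mathrm{TV}(T_3,T_2)$. ∎

### 5.2 The Separation

Claims 5.4 and 5.6 connect $T_1$ to $T_3$, and they hold for one curator as well. The step from $T_1$ to the real experiment $T_0$ is the only place where we use that the databases are held apart.

**Theorem 5.7.** Every $(\frac18,\frac18,1,\delta,n,m)$-two-curator learner for $\mathtt{BAG}_{\ell,K}$ with $\delta\le\frac1{2000n}$ satisfies
$$m>\frac{\sqrt\ell}{40}\qquad\text{or}\qquad n>\frac{\sqrt K}{800}.$$

*Proof.* Suppose that both inequalities fail. Fix an environment. In each experiment, $S$ and $D$ are independent. Experiment $T_0$ draws $S$ as in $T_1$ and draws $D$ as in $T_3$. By Lemma A.2 and the triangle inequality,
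$$\mathrm H^2(T_0,T_3)\le2\,\mathrm H^2(T_1,T_3)\le4\,\mathrm H^2(T_1,T_2)+4\,\mathrm H^2(T_2,T_3).$$
Taking expectations, and using Claims 5.4 and 5.6 together with $m\le n$ and $K-2\ge K/2$, we get
$$\mathbb E\,\mathrm H^2(T_0,T_3)\le\frac{24m^2}{\ell}+\frac{8n}{\sqrt{K-2}}+32n\delta\le0.015+0.015+0.016<0.05 .$$
By Jensen's inequality,
$$\mathbb E\,\mathrm{TV}(T_0,T_3)\le\sqrt{0.1}<\tfrac13. \tag{8}$$

Let $\mu$ be the distribution of an unlabeled example in experiment $T_0$. Let $G$ be the event that $w_a\notin\theta_j[\ell]$ for all $a\in\{1,2\}$ and $j\ne a$. A root is uniform and independent of the other chains, so
$$\Pr[\text{not }G]\le 2K\cdot\frac{s_\ell}{s_\ell^3}\le\frac1{128}.$$
When $G$ holds, every generated example satisfies $c_{w_1}(x)=z_1$ and $c_{w_2}(x)=z_2$. For $a\in\{1,2\}$, let $G_a$ be the event that $G$ holds and the output is $\frac18$-good for $c_{w_a}$ under $\mu$.

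Draw an environment and then a transcript from $T_0$. On $G$, this is an execution on a sample from $\mu$ labeled by $c_{w_1}$. Hence
$$\Pr[G_1]\ge\tfrac{127}{128}\cdot\tfrac78>\tfrac56 .$$

Now draw the transcript from $T_3$ instead. Exchanging $\theta_1$ and $\theta_2$ changes none of $T_3$, $\mu$, and $G$, so $\Pr[G_1]=\Pr[G_2]$. On $G$ we have $\mathrm{error}_\mu(c_{w_1},c_{w_2})=\frac12$, so $G_1$ and $G_2$ are disjoint. Hence $\Pr[G_1]\le\frac12$.

The two probabilities differ by more than $\frac13$, contradicting (8). ∎

Together with the dimension bounds, this gives our main result.

**Corollary 5.8.** Let $v\ge3$ and $1\le\ell\le2^{v/2}$ be integers, and let $\delta=2^{-v}$. The class $C=\mathtt{BAG}_{\ell,2^v}$ has VC dimension $\Theta(v)$, and:

1. It has a $(\frac18,\frac18,1,\delta,n,m)$-PSSL with $m=O(v)$ and $n=O(\ell v^2)$.
2. Every $(\frac18,\frac18,1,\delta,n,m)$-two-curator learner for it has $m>\sqrt\ell/40$ or $n>2^{v/2}/800$.

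*Proof.* Claim 5.2 gives the VC dimension. Claim 5.3 gives $\mathrm{Ldim}(C)=O(\ell v)$, so $N_\delta(C)=O(\ell v^2)$ by Theorem 2.3. Theorem 2.2 then gives Item 1.

For Item 2, if $n\le2^{v/2}/800$ then $n\delta\le2^{-v/2}/800\le\frac1{2000}$, and Theorem 5.7 applies. ∎

Take $\ell=\lfloor2^{\gamma v}\rfloor$ for a small constant $\gamma>0$. The corollary then rules out any generic two-curator construction that uses $N^{0.49}\cdot\mathrm{poly}(\mathrm{VC}(C))$ labels and $2^{o(\mathrm{VC}(C))}\cdot\mathrm{poly}(N)$ examples, where $N=N_\delta(C)$. In particular, the exponent in Theorem 3.1 is optimal up to a constant factor.

**Remark 5.9.** The proof of Theorem 5.7 is unchanged if the hypothesis may be computed from the transcript together with an exact description of $\mu$. The obstacle is therefore not the length of a good hypothesis. The conversation fails to single out the target even for an observer who knows the distribution.

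## 6 One-Way Learners with Pure Privacy

For learners of the same form as *GenericLearner*, an exponential gap appears on a familiar class. Let $K\ge2$ and $X=\{0,\dots,2^d-1\}^K$. The class $\mathtt{STUMP}_d^K$ consists of the concepts $c_{j,t}$, for $j\in[K]$ and $0\le t<2^d$, where $c_{j,t}(x)=1$ if and only if $x_j\le t$.

Any $r$ points receive at most $K(r+1)$ labelings, so the VC dimension is $O(\log K)$. Every finite class has $N_0(C)=O(\log|C|)$ [KLNRS08]. Theorem 2.2 therefore gives a pure-private one-curator learner with $m=O(\log K)$ and $n=O(d+\log K)$.

**Theorem 6.1.** Every one-way $(\frac18,\frac18,1,0,n,m)$-two-curator learner for $\mathtt{STUMP}_d^K$ satisfies
$$m+\frac nK\ge\frac d8 .$$

*Proof.* Mutual information is measured in nats. Let $Y$ be a uniformly random $d\times K$ matrix of bits, with rows $Y_1,\dots,Y_d$. Read column $j$ as a number $t_j$, with its most significant bit first.

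For $i\in[d]$, let $x^i$ be the point whose $j$th coordinate has binary expansion
$$(Y_{1j},\dots,Y_{i-1,j},1,0,\dots,0).$$
Then $x^i$ is determined by the rows $Y_{<i}$, and $c_{j,t_j}(x^i)=Y_{ij}$. Let $\mu$ be the distribution of $x^i$ for a uniform $i$.

Let $Z$ be the message of the unlabeled curator, and let $h_j$ be the output when the target is $c_{j,t_j}$. The joint distribution of $(Y,Z)$ does not depend on $j$.

By pure privacy, replacing all of $D$ changes the probability of any message by a factor of at most $e^n$. Given the message, replacing all of $S$ changes the probability of any hypothesis by a factor of at most $e^m$. Hence
$$I(Y;Z)\le n,\qquad I(Y;h_j\mid Z)\le m .$$

The expected error of $h_j$ is at most $\frac14$. So $h_j(x^i)$ predicts the uniform bit $Y_{ij}$ with error at most $\frac14$, on average over $i$. Let $H_b$ denote binary entropy. Fano's inequality, the concavity of $H_b$, and the chain rule give
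$$\frac d8\le d\big(\ln2-H_b(\tfrac14)\big)\le\sum_iI(Y_{ij};Z,h_j\mid Y_{<i})\le\sum_iI(Y_{ij};Z\mid Y_{<i})+I(Y;h_j\mid Z).$$
The bits of row $i$ are independent given $Y_{<i}$, so
$$\sum_jI(Y_{ij};Z\mid Y_{<i})\le I(Y_i;Z\mid Y_{<i}).$$
Summing the previous inequality over $j$ now yields $Kd/8\le I(Y;Z)+Km\le n+Km$. ∎

Thus a one-way learner with at most $d/16$ labels needs at least $Kd/16=\frac1{16}\log_2|X|$ examples. *GenericLearner* uses $O(\log K)$ labels and $O(Kd\log K)$ examples. When $d$ is a large enough multiple of $\log K$, its total sample size is therefore optimal up to a factor $O(\log K)$ among pure-private one-way learners with that many labels.

## A Two Standard Tools

### A.1 The Exponential Mechanism

Given a list of $b$ hypotheses and $m$ labeled examples, the mechanism chooses $h$ with probability proportional to $\exp(-e_h/2)$, where $e_h$ is the number of mistakes that $h$ makes.

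**Proposition A.1 ([MT07]).** The mechanism is $(1,0)$-differentially private. The probability that the empirical error of its output exceeds the smallest one in the list by more than $\Delta$ is at most $b\exp(-\Delta m/2)$.

### A.2 Hellinger Distance Between Transcripts

Fix a two-party protocol. Let $\Pi(\sigma,\nu)$ be the distribution of its transcript when $S\sim\sigma$ and $D\sim\nu$ are independent.

**Lemma A.2 ([BJKS04]).** For all $\sigma,\sigma',\nu,\nu'$,
$$\mathrm H^2\big(\Pi(\sigma,\nu'),\Pi(\sigma',\nu')\big)\le2\,\mathrm H^2\big(\Pi(\sigma,\nu),\Pi(\sigma',\nu')\big).$$

*Proof.* A transcript $\tau$ occurs exactly when each party's input and coins produce that party's messages in $\tau$. These two events are independent. Let $a_\tau,a'_\tau$ be the probabilities of the first under $\sigma,\sigma'$, and let $b_\tau,b'_\tau$ be the probabilities of the second under $\nu,\nu'$. By the inequality of arithmetic and geometric means,
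$$2\sum_\tau\sqrt{a_\tau b_\tau\cdot a'_\tau b'_\tau}\le\sum_\tau\sqrt{a_\tau a'_\tau}\,b_\tau+\sum_\tau\sqrt{a_\tau a'_\tau}\,b'_\tau .$$
The left side equals $2-2\,\mathrm H^2(\Pi(\sigma,\nu),\Pi(\sigma',\nu'))$. On the right, the first sum is at most $1$, and the second equals $1-\mathrm H^2(\Pi(\sigma,\nu'),\Pi(\sigma',\nu'))$. Rearranging proves the lemma. ∎
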